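\documentclass[a4paper,fleqn]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{enumitem}

\setlist{nosep}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Refine}{\operatorname{Refine}}
\newcommand{\lin}{\ell^{\mathrm{in}}}
\newcommand{\lout}{\ell^{\mathrm{out}}}

\title{From Coarse Value Solvers to Near-Optimal Rollout Policies\\ in Stochastic Shortest Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a value solver of fixed low accuracy can produce a proper, near-optimal rollout policy. The setting is a stochastic shortest path problem with finitely many controls, bounded optimal value, and nonterminal costs between two positive constants. The solver accepts discounted problems with the same dynamics and modified costs. Its uniform error is at most a fraction $\rho\le2^{-9}$ of the a priori bound on the solution. A sweep is an accurate computation of one-step expectations at all states. Our main bound shows that $N=2^n$ sweeps and $O(N\log(1/\rho))$ solver calls turn a uniform value error $\varepsilon$ into a Bellman residual of at most $2\varepsilon N^{-p}$, where $p=(1-o(1))\log_2(1/\rho)$ as $\rho\to0$. For minimum expected hitting time, the error below which termination is guaranteed therefore rises from $1/2$ to $N^p/2$. The leading term of $p$ is optimal among all randomized methods that see the dynamics only through the solver and through sweeps of finite precision, when the errors are worst-case. For solvers with a relative-error guarantee on nonnegative costs, the leading term of the optimal exponent is determined within a factor of two.
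\end{abstract}

\section{Introduction}

In a stochastic shortest path problem, a controller pays a cost at every stage until the system enters a terminal state \cite{berts1991,ndp1996}. Large problems are usually handled in two steps. A numerical or learning procedure approximates the optimal value function, and the controller then acts greedily with respect to the approximation. As in \cite{hansson2026}, we refer to the greedy rule as rollout. A policy is \emph{proper} if, from every state, it terminates almost surely at finite expected cost.

The two steps work at different accuracies. Hansson and Wahlberg \cite{hansson2026} show that a uniform value error $\varepsilon$ costs at most $2\varepsilon$ per stage, and that this loss can be approached. With unit costs, rollout is proper if $\varepsilon<1/2$ and can fail to terminate if $\varepsilon=1/2$. The error of an approximation procedure, however, typically scales with the quantity being approximated. If optimal hitting times reach $B$ and the relative error is $\rho$, the guarantee disappears at $B=1/(2\rho)$.

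We ask whether a procedure of fixed accuracy can nevertheless solve problems with arbitrarily long hitting times. The procedure may be run again with other costs and discount factors. Between runs we may compute one-step expectations accurately at all states; we call this a \emph{sweep}. Ordinary iterative refinement does not answer the question, because its contraction estimate again requires $\rho$ to be smaller than the reciprocal of the horizon.

The principal result identifies, to leading order, the exponent in the number of sweeps required. Consider unit costs and a solver whose error is a fraction $\rho\le2^{-9}$ of the a priori bound on its solution. Then
\begin{equation}
 B^{(1+o(1))/\log_2(1/\rho)}
 \label{eq:headline}
\end{equation}
sweeps are necessary and sufficient for a policy within a factor two of optimal. Here $B\to\infty$ first and then $\rho\to0$; Corollary~\ref{cor:exponent} gives finite bounds. Sufficiency holds on general state spaces and for bounded costs with a positive lower bound. Necessity holds for every randomized method that accesses the dynamics only through the solver and finite-precision sweeps, under worst-case errors. It persists however large the finite budget of solver calls is. Thus a sufficiently small \emph{constant} accuracy reduces the number of sweeps to any prescribed positive power of the hitting time, but no constant accuracy makes it polylogarithmic.

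The upper bound uses two standard tools, cost shaping and resolvents. The contribution is a recursion in which doubling the number of sweeps reduces the residual by a factor of almost $1/\rho$. The lower bound uses a family of Markov chains in which multiplying the time scale by about $1/\rho$ doubles the number of layers that sweeps must uncover.

\section{Problem setup, sweeps, and coarse solvers}

Let $\X$ be a measurable state space and $\U$ a finite control set. The admissible sets $U(x)\subseteq\U$ are nonempty and depend measurably on $x$. The dynamics are
\[
 x_{k+1}=F(x_k,u_k,w_k),
\]
with $F$ measurable and the $w_k$ independent and identically distributed. The terminal state $t$ is absorbing and has the single control $0$. The measurable stage cost $f$ satisfies $f(t,0)=0$. With $\tau$ the hitting time of $t$, put
\[
 J^\pi(x)=\E\Bigl[\sum_{k=0}^{\tau-1}f(x_k,u_k)\Bigr],
 \qquad V^*(x)=\inf_\pi J^\pi(x).
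\]
The case $f(x,u)=\one_{\{x\ne t\}}$ is the \emph{minimum-time problem}.

Costs and trial functions below are bounded and measurable, and $\|\cdot\|$ is the supremum norm. For a cost $g$ of either sign and $\gamma\in[0,1]$, define
\[
 (PG)(x,u)=\E[G(F(x,u,w))],\qquad
 (T_{g,\gamma}G)(x)=\min_{u\in U(x)}\{g(x,u)+\gamma(PG)(x,u)\}.
\]
These formulas also apply at $t$, where $g$ and $G$ need not vanish. The operator $T_{g,\gamma}$ is monotone and $\gamma$-Lipschitz. We write $T=T_{f,1}$.

\begin{assumption}[Well-posedness]\label{ass:well}
The cost $f$ is bounded, and $f(x,u)\ge c_{\min}>0$ for $x\ne t$. The function $V^*$ is bounded and measurable, and $TV^*=V^*$.
\end{assumption}

A stationary policy $\pi$ is \emph{$\bar\eta$-greedy} for $G$ if $f(x,\pi(x))+(PG)(x,\pi(x))\le(TG)(x)+\bar\eta$ for all $x$. Exact rollout is the case $\bar\eta=0$. Adding a constant to $G$ changes neither this condition nor the Bellman residual $TG-G$.

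A \emph{sweep} takes $G$ and returns $PG$. A sweep of \emph{precision} $\zeta$ returns any function within $\zeta\|G\|$ of $PG$. Sweeps are exact unless stated otherwise. One step of value iteration uses one sweep, and so does forming a rollout policy.

For $\gamma<1$, the operator $T_{g,\gamma}$ has a unique fixed point $W_{g,\gamma}$, which obeys the a priori bound $\|W_{g,\gamma}\|\le\|T_{g,\gamma}0\|/(1-\gamma)$. A \emph{$\rho$-solver} takes $g$ and $\gamma<1$ and returns $\widehat W$ with
\begin{equation}
 \|\widehat W-W_{g,\gamma}\|\le\rho\,\frac{\|T_{g,\gamma}0\|}{1-\gamma}.
 \label{eq:solver}
\end{equation}
For $\rho=1$ the answer $\widehat W=0$ is allowed, so \eqref{eq:solver} asks only for a fixed improvement over doing nothing. The solver returns no policy. Its error may be biased, irregular in $x$, and dependent on earlier calls.

A \emph{relative $\rho$-solver} accepts only $g\ge0$ and guarantees
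\begin{equation}
 \|\widehat W-W_{g,\gamma}\|\le\rho\|W_{g,\gamma}\|.
 \label{eq:relative}
\end{equation}
One call to a relative $(\rho/2)$-solver implements a $\rho$-solver. Indeed, with $a=\|T_{g,\gamma}0\|$, the cost $g+a$ is nonnegative, and its value $W_{g,\gamma}+a/(1-\gamma)$ has norm at most $2a/(1-\gamma)$.

\begin{example}[Sampled disturbances]\label{ex:sample}
Let $\X$ be finite and $g\ge0$. Replace the disturbance law by $k$ fresh samples, and let $\widehat P$, $\widehat T$, and $\widehat W$ refer to the resulting discounted problem. Scale $W=W_{g,\gamma}\ne0$ to have norm one, and put $\phi_\pm(v)=v\pm\frac\rho2(v-v^2/2)$. Then $P\phi_\pm(W)=\phi_\pm(PW)\mp\rho\sigma^2/4$, where $\sigma^2$ is the variance of $W$ at the next state. This term absorbs the variance term in Bernstein's inequality. Hence, with probability at least $1-\delta$,
\[
 \pm\bigl(\widehat P\phi_\pm(W)-\phi_\pm(PW)\bigr)\le a,
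 \qquad a=O\Bigl(\frac{\log(4|\X||\U|/\delta)}{\rho k}\Bigr).
\]
On $[0,1]$, $\phi_+$ is concave with slope at least one, $\phi_-$ is convex with slope in $[0,1]$, and both vanish at zero. Bellman's equation for $W$ therefore gives $\pm(\widehat T\phi_\pm(W)-\phi_\pm(W))\le a$, so that $\|\widehat W-W\|\le\rho/4+a/(1-\gamma)$. Thus \eqref{eq:relative} holds with $k$ of order $\rho^{-2}(1-\gamma)^{-1}$, up to the logarithm. This is the familiar order for model-based planning \cite{azar2013,li2020}.
\end{example}

Throughout the rest of the paper, $0<\rho\le2^{-9}$ and
\begin{equation}
 \lambda=\log_2\frac1\rho,\qquad L=\lfloor\lambda\rfloor-4,\qquad
 p=\lambda-\log_2(17\lambda),\qquad \bar p=\lambda+\log_2\lambda+15.
 \label{eq:constants}
\end{equation}
We also put $q=2^p=1/(17\rho\lambda)$. Note that $3\le q\le1/\rho$ and $1/32<\rho2^L\le1/16$.

\section{Relation to existing bounds}\label{sec:related}

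Earlier results fall into three groups, according to what may be done after the first value approximation has been obtained. Table~\ref{tab:position} lists the main points of comparison.

\subsection{A single approximation, with or without further sweeps}
The loss of a greedy policy is the value error multiplied by an effective horizon in discounted problems \cite{singh1994}, and by a hitting time in the present setting \cite{hansson2026}. Residual bounds \cite{hansen2017} give another route to properness, and Lemma~\ref{lem:residual} below is of that standard type. Anchored value iteration converts an error $\varepsilon$ into a residual $O(\varepsilon/N)$ with $N$ sweeps. This rate is optimal for methods that stay in the span of earlier residuals \cite{lee2023}. We show that a coarse solver changes the exponent of $N$.

\subsection{Defect correction and shorter horizons}
Iterative refinement \cite{higham2002} solves for a correction driven by the current residual. An error $\varepsilon$ can have residual close to $2\varepsilon$, so \eqref{eq:solver} bounds the next error only by $2\rho\varepsilon/(1-\gamma)$. The sup-norm contraction estimate for operator splitting value iteration similarly needs a model error of order $1-\gamma$ \cite{rakhsha2022}. Graur, Sidford, and Tu \cite{graur2026} shift the rewards by the value of a policy before calling an approximate solver. Accurate policy evaluation is not available in our setting.

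Proximal methods replace one long horizon by a sequence of shorter ones \cite{bertsekas2018,efroni2018,jin2025}. Implicit-Euler value iteration \cite{implicit2026} applies defect correction with a surrogate model inside such steps and is the closest algorithm to ours. Under \eqref{eq:solver}, the contraction estimate above limits each step to a horizon of order $1/\rho$. The resulting bound on the number of sweeps is still linear in the full horizon when $\rho$ is fixed. Our recursion uses the solver at horizons far beyond $1/\rho$.

\subsection{Deterministic shortest paths}
Rozho\v n et al.\ \cite{rozhon2023} reduce exact shortest paths in directed graphs to polylogarithmically many approximate distance computations of inverse-logarithmic accuracy. Their main step makes approximate distances nearly satisfy the triangle inequality, which is a condition on the residual. Our upper bound is a stochastic counterpart, and our lower bound excludes a polylogarithmic count at such accuracies. Their reduction reads the graph and uses pointwise multiplicative guarantees, so the two access models are not identical.

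\begin{table}[t]
\centering
\caption{Guarantees obtained from an initial value error $\varepsilon$.}
\label{tab:position}
\footnotesize
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
Method & Resources & Guarantee \\
\midrule
Rollout \cite{hansson2026} & One sweep & Proper if $\varepsilon<c_{\min}/2$ \\
Anchored value iteration \cite{lee2023} & $N$ sweeps & Residual $O(\varepsilon/N)$ \\
Iterative refinement & $N$ sweeps, $\rho$-solver & Geometric convergence for horizons below $1/(2\rho)$ \\
This paper & $N$ sweeps, $\rho$-solver & Residual $2\varepsilon N^{-p}$; proper if $\varepsilon<c_{\min}N^p/2$ \\
\bottomrule
\end{tabularx}
\end{table}

\section{Resolvents and recursive refinement}

Fix $S=T_{g,\gamma}$ with $\gamma\le1$, and write $\res(G)=\|SG-G\|$. For $h\ge1$ and a function $Y$, define
\begin{equation}
 S_{h,Y}G=\frac{hSG+Y}{h+1}=T_{g',\gamma'}G,
 \qquad g'=\frac{hg+Y}{h+1},\quad\gamma'=\frac{h\gamma}{h+1}.
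 \label{eq:regularized}
\end{equation}
Here $1/(1-\gamma')\le h+1$. The \emph{resolvent} $R_hY$ is the fixed point of $S_{h,Y}$, so
\begin{equation}
 h(SR_hY-R_hY)=R_hY-Y.
 \label{eq:resolvent}
\end{equation}

\begin{lemma}[Resolvent estimates]\label{lem:resolvent}
For all functions $Y$ and $Z$,
\begin{align}
 \|R_hY-Z\|&\le h\res(Z)+\|Y-Z\|,\label{eq:distance}\\
 \res(R_hY)&\le\res(Z)+2\|Y-Z\|/h.\label{eq:smoothing}
\end{align}
\end{lemma}

\begin{proof}
Since $S$ is nonexpansive, the fixed-point equation gives
\[
 (h+1)\|R_hY-Z\|\le h\bigl(\|R_hY-Z\|+\res(Z)\bigr)+\|Y-Z\|,
\]
which is \eqref{eq:distance}. By \eqref{eq:resolvent}, $h\res(R_hY)\le\|R_hY-Z\|+\|Y-Z\|$. This gives \eqref{eq:smoothing}.
\end{proof}

The next lemma uses potential-based cost shaping \cite{ng1999}.

\begin{lemma}[Approximate resolvent]\label{lem:shaping}
Suppose $PG$ is known with error at most $\eta$. For any $h\ge1$ and $Y$, one call to a $\rho$-solver gives $\widehat Y$ with
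\begin{equation}
 \|\widehat Y-R_hY\|\le\rho\bigl(h\res(G)+\|Y-G\|\bigr)+4h\eta.
 \label{eq:shaping}
\end{equation}
\end{lemma}

\begin{proof}
With $g',\gamma'$ from \eqref{eq:regularized}, put $\tilde g(x,u)=g'(x,u)+\gamma'(PG)(x,u)-G(x)$. Then $T_{\tilde g,\gamma'}W=S_{h,Y}(G+W)-G$ for all $W$. Hence
\[
 W_{\tilde g,\gamma'}=R_hY-G,\qquad
 (h+1)\,T_{\tilde g,\gamma'}0=h(SG-G)+Y-G.
\]
Call the solver with the computed version of $\tilde g$ and add $G$ to its answer. If $\eta=0$, then \eqref{eq:solver} gives \eqref{eq:shaping}. An error $\eta$ in the cost changes the fixed point by at most $(h+1)\eta$, and the right-hand side of \eqref{eq:solver} by at most $\rho(h+1)\eta$. These sum to at most $4h\eta$.
\end{proof}

One sweep of $G$ serves any number of calls, and a small residual of $G$ permits a long horizon. The difficulty is that the solver's error again has a large residual. The procedure $\Refine_n(S,Y)$ removes this error by a second recursive call. It returns $Y$ if $n=0$. For $n\ge1$ it performs three steps.
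\begin{enumerate}
\item Compute $G=\Refine_{n-1}(S,Y)$ and sweep $G$.
\item Put $Y_0=Y$. For $i=1,\ldots,L$, let $h_i=2^{L-i}q^{n-1}$, and let $Y_i$ be the approximation of $R_{h_i}Y_{i-1}$ given by Lemma~\ref{lem:shaping} with this $G$.
\item Return $\Refine_{n-1}(S_{h_L,Y_{L-1}},Y_L)$.
\end{enumerate}
By \eqref{eq:regularized}, the operator in step~3 has the required form. The procedure uses $2^n-1$ sweeps and $L(2^n-1)$ solver calls. It needs no bound on the initial error.

\begin{theorem}[Residual reduction]\label{thm:refine}
Suppose $SZ=Z$ and $\|Y-Z\|\le d$. With any $\rho$-solver, the output $Y'=\Refine_n(S,Y)$ satisfies
\begin{equation}
 \|Y'-Z\|\le2d,\qquad \|SY'-Y'\|\le2d\,q^{-n}.
 \label{eq:refine}
\end{equation}
The same holds for inexact sweeps, provided that every function within $2d$ of $Z$ is swept with error at most $\rho^nd/2$.
\end{theorem}

\begin{proof}
We prove the inexact version by induction on $n$, for all $S$, $Y$, $Z$, and $d$. For $n=0$ it follows from nonexpansiveness. Let $n\ge1$ and $h=h_L=q^{n-1}$. The induction hypothesis gives $\|G-Z\|\le2d$ and $\res(G)\le2d/h$. The sweep of $G$ has error $\eta\le\rho^nd/2\le\rho d/(2h)$, because $q\le1/\rho$.

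\emph{Solver errors.} Put $Z_i=R_{h_i}Y_{i-1}$ and $e_i=\|Y_i-Z_i\|$. We claim that
\begin{equation}
 \|Z_i-Z\|\le\|Y_{i-1}-Z\|\le\tfrac32d,\qquad e_i\le8\rho d\,2^{L-i},
 \qquad 1\le i\le L.
 \label{eq:errors}
\end{equation}
The first inequality is \eqref{eq:distance}. If the claim holds for smaller indices, then
\[
 \|Y_{i-1}-Z\|\le d+\sum_{j<i}e_j\le d+8\rho d\,2^L\le\tfrac32d.
\]
Thus $\|Y_{i-1}-G\|\le4d$, and \eqref{eq:shaping} gives
\[
 e_i\le\rho(2d\,2^{L-i}+4d)+2\rho d\,2^{L-i}\le8\rho d\,2^{L-i}.
\]
This proves \eqref{eq:errors}.

\emph{Residuals of the exact resolvents.} Apply \eqref{eq:smoothing}, first with $Z$ and then with $Z_i$ as the comparison function:
\[
 \res(Z_1)\le\frac{2d}{h_1}\le\frac{128\rho d}{h},\qquad
 \res(Z_{i+1})\le\res(Z_i)+\frac{2e_i}{h_{i+1}}\le\res(Z_i)+\frac{32\rho d}{h}.
\]
Consequently
\begin{equation}
 \res(Z_L)\le(96+32L)\rho d/h.
 \label{eq:target}
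\end{equation}

\emph{The second recursive call.} The operator $S'=S_{h,Y_{L-1}}$ has fixed point $Z_L$, and $\|Y_L-Z_L\|\le d':=8\rho d$. A function within $2d'$ of $Z_L$ is within $\frac32d+16\rho d\le2d$ of $Z$. It is therefore swept with error at most $\rho^nd/2\le\rho^{n-1}d'/2$. The induction hypothesis applies to $S'$ and gives
\[
 \|Y'-Z_L\|\le2d',\qquad\|S'Y'-Y'\|\le2d'/h.
\]
In particular $\|Y'-Z\|\le2d$. By \eqref{eq:regularized} and \eqref{eq:resolvent},
\[
 SY'-Y'=\frac{h+1}{h}(S'Y'-Y')+\frac{Y'-Z_L}{h}+(SZ_L-Z_L).
\]
Using $h\ge1$, \eqref{eq:target}, $L\le\lambda-4$, and $\lambda\ge9$, we obtain
\[
 \res(Y')\le\frac{6d'}{h}+\res(Z_L)\le\frac{(144+32L)\rho d}{h}
 \le\frac{34\lambda\rho d}{h}=2d\,q^{-n}.\qedhere
\]
\end{proof}

Two choices keep the constants from growing with $n$. Step~2 starts from $Y$ and uses $G$ only for shaping, so the distance to $Z$ does not accumulate. Step~3 uses the regularized operator, so its target $Z_L$ has residual exactly zero.

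\section{Properness beyond the one-step threshold}

We now convert the residual bound into a guarantee for the closed loop. Assumption~\ref{ass:well} is in force in this section.

\begin{lemma}[Residual and performance]\label{lem:residual}
Let $G(t)=0$ and $\|TG-G\|\le\bar e$, and let $\pi$ be $\bar\eta$-greedy for $G$. If $\bar e+\bar\eta<c_{\min}$, then $\pi$ is proper and
\begin{equation}
 \Bigl(1-\frac{\bar e+\bar\eta}{c_{\min}}\Bigr)J^\pi\le G\le\Bigl(1+\frac{\bar e}{c_{\min}}\Bigr)V^*.
 \label{eq:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=(\bar e+\bar\eta)/c_{\min}$. For $x\ne t$ we have $(1-a)f(x,\pi(x))+(PG)(x,\pi(x))\le G(x)$. Summing along the closed loop up to time $\tau\wedge m$ gives
\[
 (1-a)\,\E\Bigl[\sum_{k<\tau\wedge m}f(x_k,u_k)\Bigr]\le G(x)-\E[G(x_{\tau\wedge m})]\le2\|G\|.
\]
Hence $c_{\min}\E[\tau]\le J^\pi(x)<\infty$, and $\pi$ is proper. Dominated convergence gives $\E[G(x_{\tau\wedge m})]\to0$, which proves the first inequality. Applied to $G=V^*$, it shows that exact rollout $\pi^*$ for $V^*$ is proper and optimal. For $x\ne t$,
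\[
 G(x)\le(1+\bar e/c_{\min})f(x,\pi^*(x))+(PG)(x,\pi^*(x)).
\]
Summing this along the closed loop of $\pi^*$ proves the second inequality.
\end{proof}

\begin{theorem}[Refined rollout bound]\label{thm:main}
Let $\|V-V^*\|\le\varepsilon$ and $N=2^n$. Exact rollout $\pi$ for $\Refine_n(T,V)$ uses $N$ sweeps in total and fewer than $LN$ calls to a $\rho$-solver. If $\varepsilon<c_{\min}N^p/2$, then $\pi$ is proper and
\begin{equation}
 J^\pi(x)\le\frac{c_{\min}+2\varepsilon N^{-p}}{c_{\min}-2\varepsilon N^{-p}}\,V^*(x)
 \qquad\text{for every }x.
 \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:refine} with $S=T$ and $Z=V^*$ gives the residual bound $\bar e=2\varepsilon q^{-n}=2\varepsilon N^{-p}$. Subtract from the output its value at $t$, and apply Lemma~\ref{lem:residual} with $\bar\eta=0$.
\end{proof}

For $N=1$ the condition is the threshold $\varepsilon<c_{\min}/2$ of \cite{hansson2026}. As $N$ grows, no initial approximation is needed at all.

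\begin{corollary}[Arbitrary accuracy from a fixed solver]\label{cor:restart}
Let $\|V^*\|\le Hc_{\min}$ with $H\ge1$ known, and let $0<\delta\le1$. A proper stationary policy with $J^\pi\le(1+\delta)V^*$ can be computed with at most
\[
 2(4H)^{1/p}\lceil\log_2(3/\delta)\rceil
\]
sweeps and at most $L$ times as many calls to a $\rho$-solver.
\end{corollary}

\begin{proof}
Let $n$ be the least integer with $q^n\ge4H$, so that $2^n\le2(4H)^{1/p}$. Starting from $V=0$, apply $\Refine_n(T,\cdot)$ repeatedly, normalizing each output to vanish at $t$. An input with error at most $\varepsilon\le Hc_{\min}$ gives an output $G$ with residual at most $\bar e=\varepsilon/(2H)\le c_{\min}/2$. By \eqref{eq:sandwich} and $V^*\le J^\pi$, we have $|G-V^*|\le(\bar e/c_{\min})V^*\le\varepsilon/2$. The $j$th output therefore has residual at most $2^{-j}c_{\min}$. For $j=\lceil\log_2(3/\delta)\rceil$, Lemma~\ref{lem:residual} gives the ratio $(1+\delta/3)/(1-\delta/3)\le1+\delta$.
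\end{proof}

\section{Tightness of the exponent}

A \emph{method} is given $\X$, $t$, the control sets, and $f$. It learns about the dynamics only from sweeps and solver calls. It may choose its queries adaptively, randomize, and perform unlimited computation. It returns a stationary policy, which may be randomized.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $b=1$ for a $\rho$-solver and $b=2$ for a relative $\rho$-solver. Fix integers $N,N'\ge1$, a precision $\zeta\in(0,1]$, and
\[
 B\ge\Lambda:=(16N)^{b\bar p}.
\]
For every method that uses at most $N$ sweeps of precision $\zeta$ and at most $N'$ solver calls, there are a minimum-time problem with two controls and $\|V^*\|\le B$, and an admissible rule for answering the queries, such that
\[
 \max_xJ^\pi(x)\ge2^{B/\Lambda}
\]
with probability at least $9/10$. The number of states is polynomial in $B$, $N'$, and $1/\zeta$.
\end{theorem}

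The construction sends one bit, which records whether the last decision was correct, through a long noisy channel. The channel has many nested partial views. The part hidden from a view has little effect on that view at any single later time, so the solver need not disclose it. A sweep need only disclose the next view.

\subsection{A recursively amplified channel}

For laws on a finite set, let $\Delta(\nu,\nu')$ be the total variation distance if $b=1$. If $b=2$, let it be the least $\delta\in[0,\infty]$ with $\nu\le e^\delta\nu'$ and $\nu'\le e^\delta\nu$. Both distances have the following elementary properties.
\begin{enumerate}[label=(D\arabic*)]
\item Applying the same Markov kernel to two laws does not increase their distance.
\item Any two mixtures of $\nu$ and $\nu'$ are within $\Delta(\nu,\nu')$ of each other.
\item The distance between two laws of a pair is at most the distance between the first marginals plus the largest distance between corresponding conditional laws.
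\end{enumerate}

Put
\begin{equation}
 r=\lceil\lambda\rceil,\qquad 1/\alpha=\lceil264(r+4)/\rho\rceil,\qquad\kappa=33\alpha,
 \qquad\text{so that}\quad(r+4)\kappa\le\rho/8.
 \label{eq:alpha}
\end{equation}
A \emph{link} maps a bit $y$ to a random bit that equals one with probability $\beta_y$. We take $(\beta_0,\beta_1)=(0,\alpha)$ if $b=1$, and $(\beta_0,\beta_1)=(\frac{1-\alpha}2,\frac{1+\alpha}2)$ if $b=2$. In both cases the two output laws are within $\kappa$. A \emph{round} passes $y$ through two links in series. This weakens the signal, and the next lemma restores it by repetition.

\begin{lemma}[Accumulator]\label{lem:acc}
There are an integer $m$ with $3m\le(7/\alpha)^b$, a set $\A\ni0$ with at most $m$ elements, a rule that updates $a\in\A$ from the output of a round, and a randomized read-out from $\A$ to $\{0,1\}$, with the following properties.
\begin{enumerate}[label=(\roman*)]
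\item From any $a$, the laws of the accumulator after $j\le m$ independent rounds with input $0$ and with input $1$ are within $\kappa$.
\item From $a=0$, performing $m$ independent rounds with input $y$ and then the read-out implements a link.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b=1$, take $m=2/\alpha$, and let $a\in\{0,1\}$ be set to one whenever a round outputs one. This happens with probability $\alpha^2y$ per round, so the distance in (i) is at most $2\alpha$. After $m$ rounds with $y=1$, the probability of $a=1$ is at least $1-e^{-2\alpha}\ge\alpha$. The read-out thins this event to probability exactly $\alpha$.

For $b=2$, take $m=16/\alpha^2$. Let the integer $a$ move by $+1$ or $-1$ according to the output, with absorption at $\pm8/\alpha$. The mean step is $\alpha^2$ for $y=1$ and $-\alpha^2$ for $y=0$. A path with net displacement $j$ has likelihood ratio $((1+\alpha^2)/(1-\alpha^2))^j$. Since $|j|\le16/\alpha$, the distance in (i) is at most $32\alpha/(1-\alpha^2)\le\kappa$.

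Now start from $0$ with $y=1$. The drift over $m$ steps is at most $16\le2/\alpha$, so Kolmogorov's inequality bounds the probability of absorption by $m/(6/\alpha)^2<1/2$. By Wald's identity the final mean $\bar a$ is at least $\alpha^2m/2=8$. For $y=0$ it is $-\bar a$, by symmetry. The read-out returns one with probability $\frac12+\alpha a/(2\bar a)\in[0,1]$, which proves (ii).
\end{proof}

We define channels $\Pi_n$ that implement a link. Each is a finite Markov chain $\sigma_0,\ldots,\sigma_{D_n}$ whose kernels depend on time and on an input bit $y$. The initial state is fixed, and the final state is the output bit. The channel $\Pi_0$ implements the link in one step.

A round of $\Pi_{n+1}$ runs $\Pi_n$ on $y$ to get a bit $z$, and then runs $\Pi_n$ on $z$. Its state is $\sigma$ during the first run and $(z,\sigma)$ during the second, where $\sigma$ is the state of the running copy. The channel $\Pi_{n+1}$ performs $m$ rounds and also stores the accumulator, which is updated in the last step of each round. One more step performs the read-out. Thus $D_{n+1}=2mD_n+1$, and
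\begin{equation}
 (2m)^n\le D_n\le(7/\alpha)^{bn}.
 \label{eq:length}
\end{equation}
At each time, $\Pi_n$ has at most $2(2|\A|)^n\le2D_n$ states.

\subsection{Partial views}

Each word $\omega\in\{0,1\}^n$ defines a \emph{view} of $\Pi_n$, that is, a function of the state at each time. Every view shows the time and, at the final time, the output. For $n=0$ there is nothing else to show. For $\Pi_{n+1}$, every view also shows the accumulator, and within a round:
\begin{itemize}
\item the view $0\omega$ shows nothing of the first run, hides $z$, and shows the $\omega$-view of the second run;
\item the view $1\omega$ shows the $\omega$-view of the first run and the whole state $(z,\sigma)$ of the second run.
\end{itemize}
No view shows the input $y$. We order the words lexicographically.

\begin{lemma}[One step uncovers one view]\label{lem:nested}
Let $\omega<\omega'$. The current $\omega'$-view determines the current $\omega$-view. It also determines the conditional law of the next $\omega$-view given the current state and the input.
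\end{lemma}

\begin{proof}
Use induction on the length of the words. The read-out depends only on the accumulator, which is visible. If both words begin with $0$, the first run is invisible in both, and the induction hypothesis applies to the second run, including its output. If both begin with $1$, the hypothesis applies to the first run, including its output $z$. The second run is then fully visible and does not depend on $y$. Otherwise $\omega$ begins with $0$ and $\omega'$ with $1$. During the first run the $\omega$-view shows only the time and the unchanged accumulator. During the second run the $\omega'$-view is the whole state.
\end{proof}

Fix a view and times $s\le s'$. Start the channel at time $s$ from two states with the same view and with arbitrary inputs. Let $\ell(s,s')$ be the largest possible distance between the two laws of the view at time $s'$. Define the \emph{leaks}
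\[
 \ell=\max_{s\le s'}\ell(s,s'),\qquad
 \lin=\max_{s'}\ell(0,s'),\qquad
 \lout=\max_s\ell(s,D_n).
\]

\begin{lemma}[The leak does not grow with depth]\label{lem:leak}
If $\omega$ has at most $r$ consecutive equal letters, then $\ell_\omega\le(r+4)\kappa\le\rho/8$.
\end{lemma}

\begin{proof}
For the empty word all three leaks are at most $\kappa$. Let $\omega$ have length $n$, and put $D=D_n$.

\emph{One round.} Regard a round as a channel of length $2D$, and mark its leaks with a tilde. Consider the view $0\omega$. If $s\ge D$, the distance is at most $\ell_\omega(s-D,s'-D)$. If $s'<D$, it is zero. If $s<D\le s'$, both laws are mixtures over $z$ of the laws for a fresh second run, so (D2) gives the bound $\ell_\omega(0,s'-D)$. If moreover $s=0$, the two laws of $z$ are within $\kappa$, and (D1) gives the bound $\kappa$. Hence
\begin{equation}
 \tilde\ell\le\ell_\omega,\qquad\tilde\ell^{\mathrm{in}}\le\kappa,\qquad\tilde\ell^{\mathrm{out}}\le\lout_\omega
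 \qquad\text{for }0\omega.
 \label{eq:round0}
\end{equation}
For the view $1\omega$, the distance is zero if $s\ge D$. If $s<D$, it is at most $\ell_\omega(s,\min\{s',D\})$ by (D1). At $s'=2D$ both laws are then mixtures of the two output laws of a link, so (D2) gives the bound $\kappa$. Hence
\begin{equation}
 \tilde\ell\le\ell_\omega,\qquad\tilde\ell^{\mathrm{in}}\le\lin_\omega,\qquad\tilde\ell^{\mathrm{out}}\le\kappa
 \qquad\text{for }1\omega.
 \label{eq:round1}
\end{equation}

\emph{Repeated rounds.} If $s$ and $s'$ lie in the same round, the distance is at most $\tilde\ell$. If all rounds are complete at time $s$, it is zero. Otherwise (D1) and (D3) bound it by a sum of three terms. Finishing the round that contains $s$ contributes $\tilde\ell^{\mathrm{out}}$ to the distance between the accumulator laws. All subsequent complete rounds together contribute $\kappa$, by Lemma~\ref{lem:acc}(i). The unfinished round that contains $s'$ contributes $\tilde\ell^{\mathrm{in}}$. The first term is absent if $s=0$, and the last is absent if $s'$ is the final time. With \eqref{eq:round0} and \eqref{eq:round1}, this gives
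\begin{align*}
 \lin_{0\omega}&\le2\kappa,&\lout_{0\omega}&\le\lout_\omega+\kappa,&\ell_{0\omega}&\le\max\{\ell_\omega,\lout_\omega+2\kappa\},\\
 \lout_{1\omega}&\le2\kappa,&\lin_{1\omega}&\le\lin_\omega+\kappa,&\ell_{1\omega}&\le\max\{\ell_\omega,\lin_\omega+2\kappa\}.
\end{align*}
Each letter resets one of $\lin,\lout$ and increases the bound on the other by $\kappa$. Under the hypothesis, both are at most $(r+2)\kappa$ for every suffix of the word. The last column then proves the claim.
\end{proof}

Take $n=\lceil\frac r{r-1}\log_2(2N)\rceil$ and write $D=D_n$. Require each letter whose position is divisible by $r$ to differ from the preceding letter. This leaves at least $2^{n(1-1/r)}\ge N+1$ words, all covered by Lemma~\ref{lem:leak}. Fix $N+1$ of them, $\omega_0<\cdots<\omega_N$.

Since $\lambda\ge9$, \eqref{eq:alpha} gives $1/\alpha\le412\lambda/\rho$. Hence $56/\alpha\le2^{\bar p}$ and $7/\alpha\le2884\,r2^r\le8^{r-1}$, so that $(7/\alpha)^{r/(r-1)}\le2^{\bar p}$. As $n\le\frac r{r-1}\log_2(4N)$, \eqref{eq:length} yields $D\le(4N)^{b\bar p}$. Therefore
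\begin{equation}
 42(D+2)/\alpha^2\le(56/\alpha)^2D\le\Lambda\le B.
 \label{eq:scale}
\end{equation}

\subsection{The control problem}

Put $K=\lfloor\alpha B/(7(D+2))\rfloor\ge1$ and $\beta_*=\beta_1-\alpha/6$. Nonterminal states have controls $\{0,1\}$ and belong to one of the following \emph{types}, each with a level $k\in\{1,\ldots,K\}$.
\begin{itemize}
\item A decision type $(k,u^\circ)$ contains a secret control $u^\circ$. Applying $u$ starts $\Pi_n$ at level $k$ with input $y=\one_{\{u=u^\circ\}}$.
\item A running type $(k,y,s,\sigma)$, with $0\le s\le D$, ignores the control. For $s<D$ the channel makes one step.
\end{itemize}
At $s=D$, output one lowers the level by one with probability $1-\beta_*$. Output zero replaces $k$ by $\min\{k+1,K\}$ with probability $\beta_*$. Otherwise the level is unchanged. The process then terminates if the level is zero, and otherwise enters a decision type with a fresh uniform secret. A \emph{period}, from one decision to the next, has $D+2$ steps.

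There are at most $4K(D+2)^2\le B^2-1$ types. Each type is assigned to exactly $M$ states, where $M$ is chosen below. A transition draws the next type and then a uniform state of that type. The $\omega$-view of a running state consists of its level and the $\omega$-view of the channel. The view of a decision state shows only its level and that it is a decision state. The terminal state has its own view. Lemma~\ref{lem:nested} remains true for these views, and the law of the next view does not depend on the control.

\begin{lemma}[Informed and uninformed policies]\label{lem:walk}
We have $\|V^*\|\le B$. Suppose that at every level a stationary policy $\pi$ selects the secret control with probability at most $2/3$, averaged over the decision states of that level. Then $\max_xJ^\pi(x)\ge2^{B/\Lambda}$.
\end{lemma}

\begin{proof}
If the output is one with probability $\beta$, then at levels below $K$ the probabilities of moving down and up are $\beta(1-\beta_*)$ and $(1-\beta)\beta_*$. Their difference is $\beta-\beta_*$. Always selecting the secret therefore lowers the expected level by at least $\alpha/6$ per period. Allowing for one incomplete period gives $\|V^*\|\le(D+2)(1+6K/\alpha)\le B$.

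Start $\pi$ from a uniform decision state of level $K$. In every period $\beta\le\beta_*-\alpha/6$. Below level $K$, moving up is thus at least $\chi=1+\alpha/6$ times as likely as moving down, and the conditional expectation of $\chi^{-k}$ does not increase. At level $K$ it increases by at most $\chi^{1-K}-\chi^{-K}$. By optional stopping, the expected number of periods is infinite or at least $(\chi^K-1)/(\chi-1)\ge\chi^{K-1}$. A period has at least $3\ge\chi^2$ steps. By \eqref{eq:scale}, the expected hitting time is at least
\[
 \chi^{K+1}\ge2^{\alpha(K+1)/6}\ge2^{\alpha^2B/(42(D+2))}\ge2^{B/\Lambda}.\qedhere
\]
\end{proof}

Put $\xi=\min\{\zeta,1/B\}$, so that $(D+1)\xi\le\rho/8$ by \eqref{eq:scale}. Given $j$, let $\overline G(x)$ be the average of $G$ over the states with the same $\omega_j$-view as $x$. Call $G$ \emph{$j$-balanced} if, for every type, the average of $G$ over the states of that type is within $\xi\|G\|$ of the value of $\overline G$ on those states.

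\begin{lemma}[Continuation values within a view]\label{lem:blind}
Let $(g,\gamma)$ be a solver query, $W=W_{g,\gamma}$, and $g_0=T_{g,\gamma}0$. Put $\Theta=\|g_0\|/(1-\gamma)$ if $b=1$ and $\Theta=\|W\|$ if $b=2$. If $g_0$ is $j$-balanced and $x,x'$ have the same $\omega_j$-view, then for all admissible $u,u'$,
\[
 \gamma\,|(PW)(x,u)-(PW)(x',u')|\le\rho\Theta/2.
\]
\end{lemma}

\begin{proof}
The case $x=t$ is trivial. For both values of $b$ we have $\|g_0\|\le\Theta$ and $\|W\|\le\Theta$. Start from $x_0=x$ with control $u$, and let $i_*\ge1$ be the first positive time at which the state is a decision state or $t$. This time is at most $D+2$ and is determined by the view of $x$. Since running states ignore the control, Bellman's equation gives
\[
 \gamma(PW)(x,u)=\sum_{i=1}^{i_*-1}\gamma^i\E[g_0(x_i)]+\gamma^{i_*}\E[W(x_{i_*})].
\]
For $i\ge1$ the state $x_i$ is uniform given its type. The state $x_{i_*}$ is uniform given its view, because the secret is fresh. Hence $\gamma(PW)(x,u)$ is within $(D+1)\xi\|g_0\|\le\rho\Theta/8$ of
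\[
 I=\sum_{i=1}^{i_*-1}\gamma^i\E[\overline{g_0}(x_i)]+\gamma^{i_*}\E[\overline W(x_{i_*})].
\]
Define $I'$ in the same way from $(x',u')$. By Lemma~\ref{lem:leak}, and (D1) for the last step, the two laws of the view of $x_i$ are within $\rho/8$ for every $i\le i_*$.

If $b=1$, this gives
\[
 |I-I'|\le\frac\rho4\Bigl(\sum_{i=1}^{i_*-1}\gamma^i\|g_0\|+\gamma^{i_*}\|W\|\Bigr)\le\frac{\rho\Theta}4.
\]
If $b=2$, all integrands are nonnegative, so $I$ and $I'$ agree within a factor $e^{\rho/8}$. Both are at most $2\Theta$, and again $|I-I'|\le\rho\Theta/4$. Adding the two errors $\rho\Theta/8$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assign the types to the nonterminal states uniformly at random, with $M$ states per type. Let $\mathcal V_j$ be the list of the $\omega_j$-views of all states. By Lemma~\ref{lem:nested}, $\mathcal V_j$ determines all earlier lists. We describe the answer to a query made after $j$ sweeps. If the queried function, $G$ for a sweep or $g_0$ for a solver call, is not $j$-balanced, the answer is exact.

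\emph{Sweeps.} For a $j$-balanced $G$, return $P\overline G$. The next state is uniform given its type, so the error is at most $\xi\|G\|\le\zeta\|G\|$. By Lemma~\ref{lem:nested}, the answer is determined by $G$ and $\mathcal V_{j+1}$.

\emph{Solver calls.} Put $\theta=\Theta$ if $b=1$, and $\theta=\max\{\|g_0\|,g(t,0)/(1-\gamma)\}$ if $b=2$. This scale is determined by the query, and $\theta\le\Theta$. We also have $\|W\|\le2^{O(B)}\theta$. For $b=1$ this is immediate. For $b=2$, every full period lowers the level with probability at least $\beta_0(1-\beta_*)\ge1/8$. Every policy thus has expected hitting time at most $(D+2)(K+1)8^K$. Evaluating the policy that minimizes $g(x,\cdot)$ gives the bound.

Suppose $g_0$ is $j$-balanced. For each $\omega_j$-view, choose a state $x'$ with that view and round $\gamma(PW)(x',0)$ to the nearest multiple of $\rho\theta$. Write the result as $\rho\theta\psi$, where $\psi$ is a table of integers indexed by the views; take $\psi=0$ if $\theta=0$. Return
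\begin{equation}
 \widehat W(x)=g_0(x)+\rho\theta\,\psi(\text{view of }x).
 \label{eq:answer}
\end{equation}
Lemma~\ref{lem:blind} and Bellman's equation give $\|\widehat W-W\|\le\rho\Theta/2+\rho\theta/2\le\rho\Theta$, so the answer is admissible. The table has at most $B^2$ entries of size $2^{O(B)}$. It therefore belongs to a fixed set of $2^{O(B^3)}$ tables, independent of $M$.

\emph{All queries are balanced.} Fix the random seed of the method and a sequence of $N'$ tables from this set. In the corresponding \emph{scripted run}, every sweep is answered by $P\overline G$, and the solver calls are answered by \eqref{eq:answer} with the successive tables, whether or not these answers are admissible. The method is stopped if it attempts to exceed its budget. Treat its output, the probability of control $1$ as a function of the state, as one more query.

In a scripted run, $\mathcal V_j$ determines whether the $i$th query is made after exactly $j$ sweeps and, if so, what that query is. Given $\mathcal V_j$, the states of any one type form a uniform $M$-subset of the states with the corresponding view. By Hoeffding's inequality \cite[Thms.~2 and~4]{hoeffding1963}, the mean of $M$ values drawn without replacement from a population in $[-1,1]$ differs from the population mean by more than $\xi$ with probability at most $2e^{-M\xi^2/2}$. Take a union bound over table sequences, pairs $(i,j)$, and types. The probability that some query in some scripted run is unbalanced is at most
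\[
 2^{O(N'B^3)}\,(N+N'+1)(N+1)B^2\cdot2e^{-M\xi^2/2}.
\]
Since $N\le B$, this is at most $1/10$ for some $M=O(N'B^3/\xi^2)$.

\emph{Conclusion.} Outside this event, induction on the number of answers shows that the actual run is a scripted run. Its output is therefore balanced. At each level, the average probabilities of control $1$ on the two decision types then differ by at most $2\xi$. The secret is selected with probability at most $1/2+\xi\le2/3$, and Lemma~\ref{lem:walk} applies. Finally, averaging over the seed shows that for some fixed assignment the conclusion holds with probability at least $9/10$ over the seed.
\end{proof}

\section{Minimum expected hitting time and interpretation}

Consider all finite minimum-time problems with $\|V^*\|\le B$, where $B\ge1$ is known. Let $N^*(B,\rho)$ be the least positive integer $N$ with the following property. For some $\zeta>0$ and some finite $N'$, a method using $N$ sweeps of precision $\zeta$ and $N'$ calls to a $\rho$-solver achieves $J^\pi\le2V^*$ with probability at least $1/2$, on every such problem and for all admissible answers.

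\begin{corollary}[Number of sweeps for minimum time]\label{cor:exponent}
For $\rho\le2^{-9}$ and $p,\bar p$ as in \eqref{eq:constants},
\begin{equation}
 \frac1{16}\Bigl(\frac{B}{\log_2(4B)}\Bigr)^{1/\bar p}\le N^*(B,\rho)\le2\,(8B)^{1/p}.
 \label{eq:exponent}
\end{equation}
For a relative $\rho$-solver with $\rho\le2^{-10}$, the same bounds hold with $\bar p$ replaced by $2\bar p$ and with $p$ evaluated at $2\rho$.
\end{corollary}

\begin{proof}
Let $n$ be the least integer with $q^n\ge8B$, and take $\zeta=\rho^n/6$. A function within $2B$ of $V^*$ has norm at most $3B$, so it is swept with error at most $\rho^nB/2\le1/16$. By Theorem~\ref{thm:refine} with $d=B$, the function $\Refine_n(T,0)$ is within $2B$ of $V^*$ and has residual at most $1/4$. One more sweep gives a $\frac18$-greedy policy, and Lemma~\ref{lem:residual} gives $J^\pi\le2V^*$. The number of sweeps is $2^n\le2(8B)^{1/p}$. A relative $\rho$-solver implements a $2\rho$-solver, which gives the other upper bound.

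If $(16N)^{b\bar p}\le B/\log_2(4B)$, then Theorem~\ref{thm:lower} gives $\max_xJ^\pi(x)\ge4B>2\|V^*\|$ with probability at least $9/10$. This proves both lower bounds.
\end{proof}

Both $p$ and $\bar p$ equal $\log_2(1/\rho)+O(\log\log(1/\rho))$, which gives \eqref{eq:headline}. The two regimes are very different. For $N=2^n$, refined rollout from $V=0$ is nearly optimal when $B$ is small compared with $N^p$. Above $(16N)^{\bar p}$, the worst-case hitting time of every method grows at least exponentially in $B/(16N)^{\bar p}$. If $\rho$ is a fixed negative power of $\log B$, then \eqref{eq:exponent} gives $N^*=B^{\Theta(1/\log\log B)}$ for either kind of solver.

For example, let $\rho=2^{-16}$ and $B=10^7$. An error of $\rho B\approx150$ is far above the threshold $1/2$. Here $q\approx241$ and $L=12$. Starting from $V=0$, Theorem~\ref{thm:main} with $16$ sweeps and $180$ solver calls gives a proper policy with $\E[\tau]\le1.012\,V^*(x)$ from every state $x$.

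\section{Implications, scope, and limitations}\label{sec:scope}

\subsection{Why each gain requires a doubling}
If \eqref{eq:relative} held for costs of both signs, one shaped call and one sweep would reduce the error in a discounted problem by a factor $\rho$. Such a solver would have to resolve cancellations among costs accumulated over the whole horizon. Neither \eqref{eq:solver} nor \eqref{eq:relative} for nonnegative costs asks for this. The cancellations must then be resolved by sweeps. Theorems~\ref{thm:refine} and~\ref{thm:lower} show that under \eqref{eq:solver}, a factor of about $\rho$ is gained per doubling of the number of sweeps.

\subsection{The cost of the solver calls}
Most calls have short horizons. In $\Refine_n$, the level with index $j$ is entered $2^{n-j}$ times, and its calls have $1/(1-\gamma)\le2^Lq^{j-1}$. Suppose a call costs at most $(1-\gamma)^{-a}$, where $ap\ge2$. The costs of the levels are then bounded by a geometric series with ratio at most $1/2$. All calls in one cycle of Corollary~\ref{cor:restart} together cost at most $2L(H/\rho)^a$. For fixed $\rho$, this has the same order as the bound for a single call at horizon $H$.

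\subsection{Origin of the techniques}
The two recursive calls in $\Refine_n$ resemble a multigrid W-cycle \cite{hackbusch1985}, with horizons in place of grids. Splitting a link through an intermediate bit follows the pattern of Bennett's pebbling recursion \cite{bennett1989}. The absorbed counter in Lemma~\ref{lem:acc} is Wald's sequential test \cite{wald1945}. For $b=2$, properties (D1) and (D3) are the post-processing and composition rules of differential privacy \cite{dwork2014}. Disclosing one layer per query is the standard strategy in oracle lower bounds \cite{nemirovsky1983}. The additional requirement here is that the layers stay hidden from a solver that works at every horizon, and Lemma~\ref{lem:leak} provides this.

\subsection{Limitations}
The solver must meet its uniform error bound on the shaped costs, which may be less regular than $f$. Accuracy on the original problem alone is not enough. The constants, including the restriction $\rho\le2^{-9}$, have not been optimized. Theorem~\ref{thm:refine} does not need positive costs, but the properness conclusions do.

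Theorem~\ref{thm:lower} is an oracle bound with worst-case errors and $\zeta>0$. It does not cover methods that read or simulate individual transitions, alter the dynamics given to the solver, or keep learning in closed loop. Nor does it cover solvers with a multiplicative guarantee at each state separately. For relative solvers, a factor two in the leading term of the exponent remains open.

\section{Discussion and conclusions}

The threshold for one-step rollout limits what can be guaranteed from a single approximate value function. It does not limit the problems that the underlying solver can handle when it may be called again. Theorem~\ref{thm:refine} turns coarse solutions into a small Bellman residual, and Theorem~\ref{thm:main} turns that residual into properness and a multiplicative performance bound. Corollary~\ref{cor:restart} reaches any accuracy with the same fixed solver.

Theorem~\ref{thm:lower} shows that, in the access model considered, the remaining power of the hitting time is necessary. For $\rho$-solvers its exponent is $1/\log_2(1/\rho)$ to leading order. The main question for learned value functions is whether a similar recursion works when the solver's error is controlled only in an occupation-weighted norm.

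\begin{thebibliography}{99}\small

\bibitem{azar2013} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91:325--349, 2013.

\bibitem{bennett1989} C.~H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.}, 18:766--776, 1989.

\bibitem{bertsekas2018} D.~P. Bertsekas. Proximal algorithms and temporal difference methods for solving fixed point problems. \emph{Comput. Optim. Appl.}, 70:709--736, 2018.

\bibitem{berts1991} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Math. Oper. Res.}, 16:580--595, 1991.

\bibitem{ndp1996} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{dwork2014} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9:211--407, 2014.

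\bibitem{efroni2018} Y.~Efroni, G.~Dalal, B.~Scherrer, and S.~Mannor. Beyond the one-step greedy approach in reinforcement learning. In \emph{ICML}, 2018.

\bibitem{graur2026} A.~Graur, A.~Sidford, and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.

\bibitem{hackbusch1985} W.~Hackbusch. \emph{Multi-Grid Methods and Applications}. Springer, 1985.

\bibitem{hansen2017} E.~A. Hansen. Error bounds for stochastic shortest path problems. \emph{Math. Methods Oper. Res.}, 86:1--27, 2017.

\bibitem{hansson2026} A.~Hansson and B.~Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965, 2026.

\bibitem{higham2002} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.

\bibitem{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

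\bibitem{implicit2026} Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow. arXiv:2612.12052, 2026.

\bibitem{jin2025} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

\bibitem{lee2023} J.~Lee and E.~K. Ryu. Accelerating value iteration with anchoring. In \emph{NeurIPS}, 2023. arXiv:2305.16569.

\bibitem{li2020} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. In \emph{NeurIPS}, 2020.

\bibitem{nemirovsky1983} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{ng1999} A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.

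\bibitem{rakhsha2022} A.~Rakhsha, A.~Wang, M.~Ghavamzadeh, and A.-m. Farahmand. Operator splitting value iteration. In \emph{NeurIPS}, 2022. arXiv:2211.13937.

\bibitem{rozhon2023} V.~Rozho\v n, B.~Haeupler, A.~Martinsson, C.~Grunau, and G.~Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. In \emph{STOC}, 2023. arXiv:2210.16351.

\bibitem{singh1994} S.~P. Singh and R.~C. Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16:227--233, 1994.

\bibitem{wald1945} A.~Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16:117--186, 1945.

\end{thebibliography}

\end{document}
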